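# Bag Query Containment and the Limits of the Entropy Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-information inequality, which we call the *entropy criterion*, is a sufficient condition for containment of conjunctive queries under bag semantics. Abo Khamis, Kolaitis, Ngo and Suciu proved that it is also necessary when the containing query is acyclic, and Kopparty and Rossman conjectured that it is exact for chordal graphs. We disprove this conjecture. Our first main result is a converse to the acyclic theorem: every cyclic query can be extended, by unary atoms and a variable-disjoint acyclic query, to a containing query for which the criterion misses a true containment. Our second main result concerns simple undirected graphs. For books with a six-vertex spine, which are chordal, the homomorphism domination exponent can exceed the entropy bound by an arbitrarily large factor. Both results rest on a new linear lower bound, involving auxiliary variables, for the maximum entropy of $n\ge3$ random variables with prescribed $(n-1)$-wise marginals.

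## 1 Introduction

A conjunctive query $Q_1$ is contained in $Q_2$ under bag semantics if, on every database, $Q_2$ has at least as many answers as $Q_1$, counted with multiplicity. Under set semantics, containment has a simple exact description: there must be a homomorphism from $Q_2$ to $Q_1$ [6]. Chaudhuri and Vardi [7] began the search for an analogous understanding of bag containment.

The leading candidate comes from information theory. Kopparty and Rossman [16] took a random answer of $Q_1$ and glued copies of its marginals along a tree decomposition of $Q_2$. This produces a random answer of $Q_2$, whose entropy is a lower bound on the logarithm of the number of answers. They worked with chordal graphs and proved their bound tight when $Q_1$ is series-parallel. They suggested that it is tight for every chordal $Q_2$ once all information inequalities are allowed [16, Section 3, Discussion 1]. Following [1], we call this the *Kopparty–Rossman conjecture*.

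Abo Khamis, Kolaitis, Ngo and Suciu [1] turned the method into a criterion for arbitrary conjunctive queries. They proved it exact when $Q_2$ is acyclic, and also when $Q_2$ is chordal with a simple junction tree, and they left the remaining cases open [1, Section 7]. Chen [8] and Konstantinidis, Li and Mogavero [15] have since proved that bag containment and the validity of information inequalities are both undecidable. This does not settle whether the criterion is exact, since undecidability already occurs for acyclic queries, where it is.

Some non-chordal counterexamples are easy to find, because the criterion misses the second application of Cauchy–Schwarz needed to count 4-cycles. The chordal case is different in kind. Gluing never creates a new clique, so a counterexample requires a proof that certain entropy values force a database to contain *unintended* cliques. The known constructions point the other way. Ruzsa and Szemerédi [19] removed all unintended triangles at a negligible cost in entropy, and Gowers and Janzer [13] did the same for larger cliques.

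Our first main result says that acyclicity is the exact reach of the criterion, in the following sense. A query is acyclic if and only if the criterion is exact for all its extensions by unary atoms and a disjoint acyclic query. In particular, one triangle next to an acyclic query is enough to break the criterion.

Our second main result says that the Kopparty–Rossman conjecture fails by an unbounded factor. The containing graph can be a *book*, consisting of $M$ copies of $K_7$ that share a common $K_6$.

Both results come from an inequality that forces unintended tuples into a join. It holds whenever $n$ designated variables are uniformly distributed on a join of $(n-1)$-ary relations, and it is false for general distributions. Its proof is spectral. This distinguishes it from the maximum entropy method for deriving non-Shannon inequalities [11, Section 7], which uses conditional independences of the maximizer.

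The proof borrows several ideas. Its last step is the cylinder-intersection estimate of Babai, Nisan and Szegedy [2]. Splitting a sparse function into a controlled part and a uniform part is familiar from sparse counting [10, 14]. The difficulty here is that entropies determine counts only up to subpolynomial factors, and Ruzsa–Szemerédi graphs hide inside such factors. Lemma 4.1 adapts an argument of Makarychev, Makarychev, Romashchenko and Vereshchagin [17]. Matveev and Romashchenko [18] derive entropy inequalities from a spectral hypothesis, whereas we need to derive spectral bounds from entropies. Our chain of hash functions has the shape of the tree construction in [12]. The translation of inequalities into queries follows [1, Section 5], with columns grouped as in [15], and the gap amplification is in the spirit of [4].

## 2 Definitions

### 2.1 Queries and Graphs

All queries are Boolean conjunctive queries without constants, and all databases are finite sets of facts. We write $\hom(Q,D)$ for the set of satisfying assignments of $Q$ in $D$. We write $Q_1\preceq Q_2$ if $|\hom(Q_1,D)|\le|\hom(Q_2,D)|$ for every $D$.

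The *Gaifman graph* of a query joins two variables if they share an atom. A query is *chordal* if this graph is. It is *acyclic* if it has a tree decomposition whose bags are the variable sets of atoms, and *cyclic* otherwise. A query is acyclic if and only if it is chordal and every clique of its Gaifman graph lies in an atom [3]. A *junction tree* is a tree decomposition whose bags are the maximal cliques. It is *simple* if adjacent bags share at most one variable.

A simple graph is viewed as a query over one binary relation, with both orientations of each edge. The *homomorphism domination exponent* is
$$\mathrm{HDE}(F,G)=\sup\{c:\ |\hom(F,D)|\ge|\hom(G,D)|^c\text{ for all }D\}.$$

### 2.2 Entropy

Random variables take finitely many values, and logarithms are in base 2. For a distribution $p$ on a set $V$ of variables, $h(X)$ is the entropy of $X\subseteq V$. Such a function $h$ is called *entropic*. We use the usual notation $h(Y|X)$ and $I(X;Y|Z)$, and the total correlation
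$$\mathrm{TC}(X_1,\dots,X_t)=\sum_j h(X_j)-h(X_1\cdots X_t)\ge0.$$

For a relation $P$, let $h_P$ be the entropy function of a uniformly random row. The relation is *totally uniform* if every marginal of this row is uniform on its support. In that case $X$ takes $2^{h_P(X)}$ values, and each of them is compatible with exactly $2^{h_P(Y|X)}$ values of $Y$.

**Fact 2.1** (method of types; cf. [5]). *Let $p$ have rational probabilities, and let $N$ be a multiple of their denominators. Let $P_N$ consist of all sequences of $N$ rows with empirical distribution $p$, each read as one row of strings. Then $P_N$ is totally uniform, satisfies the functional dependencies of $p$, and has $h_{P_N}=Nh+O(\log N)$.*

Total uniformity holds because the permutations of the $N$ positions act transitively on $P_N$. The entropy estimate is Stirling's formula.

### 2.3 The Entropy Criterion

For a tree decomposition $(T,\chi)$ of $Q_2$ and a homomorphism $\varphi:Q_2\to Q_1$, put
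$$E_{T,\varphi}(h)=\sum_{t\in\mathrm{nodes}(T)}h(\varphi(\chi(t)))-\sum_{tt'\in\mathrm{edges}(T)}h(\varphi(\chi(t)\cap\chi(t'))).$$

**Fact 2.2** (gluing; [16, Lemma 4.2], [1, Section 4.1]). *For every distribution $p$ on $\mathrm{vars}(Q_1)$ there is a distribution on $\mathrm{vars}(Q_2)$ of entropy $E_{T,\varphi}(h)$, in which each bag has the law of its image under $\varphi$. If $p$ is supported on $\hom(Q_1,D)$, then this distribution is supported on $\hom(Q_2,D)$.*

The *entropy criterion* is the statement
$$h(\mathrm{vars}(Q_1))\le\max_{T,\varphi}E_{T,\varphi}(h)\quad\text{for all entropic }h.\tag{1}$$
By Fact 2.2 it implies $Q_1\preceq Q_2$. We call it *exact* for a pair of queries if the converse implication also holds. It is exact whenever $Q_2$ is acyclic [1, Section 4.2].

For a chordal graph $F$ with junction tree $T$, and a graph $G$ to which $F$ maps, the *entropy bound* is
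$$\mathrm{EB}(F,G)=\inf_h\ \max_{\varphi:F\to G}\ \frac{E_{T,\varphi}(h)}{h(V(G))},$$
where $h$ ranges over entropic functions with $h(V(G))>0$. Fact 2.2 gives $\mathrm{HDE}\ge\mathrm{EB}$, and the Kopparty–Rossman conjecture asserts equality.

In [16] the infimum is restricted to Markov random fields over $G$. This makes no difference. Replace a distribution by the one of maximum entropy with the same marginals on the cliques of $G$. The numerators do not change, and the denominator does not decrease. The maximizer is a Markov random field, since otherwise making the two sides of a separator conditionally independent would increase its entropy.

## 3 Main Results

### 3.1 A Converse to the Acyclic Theorem

An *acyclic extension* of $Q$ is a conjunction of $Q$, some unary atoms on the variables of $Q$, and an acyclic query on new variables.

**Theorem 3.1.** *A query $Q$ is acyclic if and only if the entropy criterion is exact for every pair $(Q_1,Q_2)$ in which $Q_2$ is an acyclic extension of $Q$. If $Q$ is cyclic, there is a counterexample in which the atoms added to $Q$ have arity at most three.*

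**Corollary 3.2.** *There are queries $Q_1\preceq Q_2$ over unary and binary relations such that $Q_2$ is chordal, its cliques have at most three variables, and (1) fails.*

Adjacent bags in a junction tree of this $Q_2$ share at most two variables. Hence the exactness theorem of [1] for simple junction trees cannot be extended by even one shared variable. Both statements are proved in Section 6.

### 3.2 An Unbounded Gap

Let $F_M$ be the simple graph consisting of a 6-clique, called the *spine*, and $M$ further vertices, each adjacent exactly to the spine. This graph is chordal.

**Theorem 3.3.** *For every $\gamma>0$ there are an integer $M$ and a simple graph $G$, to which $F_M$ maps, such that*
$$\mathrm{HDE}(F_M,G)>\gamma\cdot\mathrm{EB}(F_M,G).$$

The proof is in Section 7.

### 3.3 A Maximum-Entropy Inequality

Fix $n\ge3$, and put $m=n-2$ and $k=2n-1$. Given integers $t_1,\dots,t_k\ge2^{n-1}$, let $V$ consist of the variables
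$$W_0,\dots,W_k,\qquad S_1,\dots,S_k,\qquad Z,\qquad A_{ij}\quad(1\le i\le k,\ 1\le j\le t_i).$$
Write $\bar Z=(S_{m+1},\dots,S_k,W_k)$. The $n$ *designated* variables are
$$(X_1,\dots,X_n)=(W_0,S_1,\dots,S_m,Z).$$

One should think of $W_i$ as a hash of $W_{i-1}$ with seed $S_i$. The variables $A_{ij}$ certify that this hash is good, and $Z$ holds the later seeds together with the final output. The *defect* measures the distance from this picture:
$$\begin{aligned}e(h)={}&\mathrm{TC}(W_0,S_1,\dots,S_k)+h(Z|\bar Z)+h(\bar Z|Z)\\&+\sum_{i=1}^k\Big[h(W_i|W_{i-1}S_i)+I(S_i;W_i)+\frac{h(W_i)}{t_i}\\&\qquad\qquad+\mathrm{TC}(A_{i1},\dots,A_{it_i})+\sum_{j}I(W_{i-1};S_iW_i|A_{ij})\Big].\end{aligned}$$
Every summand is nonnegative.

For a distribution $p$ on $V$, let $\mathrm{ME}(p)$ be the maximum entropy of a distribution on $X_1,\dots,X_n$ that agrees with $p$ on every $n-1$ of these variables.

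**Theorem 3.4.** *For every $n\ge3$ there are $t_1,\dots,t_k$ and a positive integer $C$ such that the* gain $g(h)=\frac12h(W_k)-C\,e(h)$ *has the following properties.*

*(i) Every distribution $p$ on $V$ satisfies*
$$\mathrm{ME}(p)\ \ge\ L(h):=h(W_0)+\sum_{i=1}^kh(S_i)+g(h).$$

*(ii) There is a distribution with rational probabilities such that $g(h)>0$, $Z=\bar Z$, and each $W_i$ with $i\ge1$ is a function of $(W_{i-1},S_i)$.*

If $X_1,\dots,X_n$ are uniform on a join of $(n-1)$-ary relations, then $\mathrm{ME}(p)=h(X_1\cdots X_n)$. So (i) gives the linear inequality $h(X_1\cdots X_n)\ge L(h)$, however the other variables are distributed. The distribution in (ii) violates this inequality, because its designated variables are functions of $W_0,S_1,\dots,S_k$.

Section 4 proves (i) for all $t_i\ge2^{n-1}$, with $C$ depending only on $n$. Section 5 then chooses the $t_i$ and proves (ii).

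## 4 Proving the Maximum-Entropy Inequality

Until the last paragraph of this section, $p$ is the uniform distribution on a totally uniform relation $P$, and $h=h_P$. We identify each variable with its set of values in $P$. The symbols $\mathbb E$ and $\Pr$ refer to independent uniform choices from these sets. Put
$$K=2^{e(h)},\qquad d=|W_k|,\qquad r=2^{m+1}.$$
We write $a\lesssim b$ if $a\le(2K)^{O(1)}b$, where the exponent depends only on $n$. In particular, it does not depend on the $t_i$.

### 4.1 From Entropies to Hash Functions

The first lemma explains the role of the variables $A_{ij}$.

**Lemma 4.1.** *Let $X,Y,A_1,\dots,A_t$ be sets of variables, and let $\varepsilon=\mathrm{TC}(A_1,\dots,A_t)+\sum_jI(X;Y|A_j)$. For all sets $\mathcal S$ and $\mathcal T$ of values of $X$ and $Y$,*
$$p(\mathcal S\times\mathcal T)^{1+1/t}\le2^{\varepsilon}\,p(\mathcal S)\,p(\mathcal T).$$

*Proof.* Assume $\pi=p(\mathcal S\times\mathcal T)>0$. Let $p'$ be $p$ conditioned on this event, let $h'$ be its entropy function, and put $\delta=h-h'$. The marginals of $p$ are uniform, so $\delta(B)$ is the relative entropy of the $B$-marginal of $p'$ from that of $p$. Hence $\delta$ is monotone and at most $\log(1/\pi)$. Moreover, $\delta(X)\ge\log(1/p(\mathcal S))$ and $\delta(Y)\ge\log(1/p(\mathcal T))$.

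Conditional mutual information is nonnegative under $p'$. Therefore, for each $j$,
$$\delta(X)+\delta(Y)\le\delta(XA_j)+\delta(YA_j)\le I(X;Y|A_j)+\log(1/\pi)+\delta(A_j).$$
Total correlation is also nonnegative under $p'$, which gives
$$\sum_j\delta(A_j)\le\mathrm{TC}(A_1,\dots,A_t)+\log(1/\pi).$$
Average the first inequality over $j$ and substitute the second. ∎

We next extract functions from $P$. For every pair $(x,s)$ occurring in the columns $W_{i-1},S_i$, choose a compatible value $f_i(x,s)$ of $W_i$. Leave $f_i$ undefined on other pairs. For every value $z$ of $\bar Z$ occurring in $P$, choose a compatible value $\zeta(z)$ of $Z$.

An *input* is a tuple $(w_0,s_1,\dots,s_k)\in W_0\times S_1\times\dots\times S_k$. Its *trajectory* is given by $w_i=f_i(w_{i-1},s_i)$. The input is *good* if the trajectory is defined, and the values $w_i$, $s_i$ and $\zeta(s_{m+1},\dots,s_k,w_k)$ are defined and occur together in a row of $P$.

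**Lemma 4.2.** *The choices can be made so that at least a fraction $1/K$ of the inputs are good.*

*Proof.* Make the choices uniformly and independently. The projection of $P$ on the $W_i$, the $S_i$ and $Z$ has at least $2^{h(W_0S_1\cdots S_k)}$ tuples. Each of them arises from an input with probability
$$2^{-h(Z|\bar Z)-\sum_ih(W_i|W_{i-1}S_i)},$$
and different tuples arise from different inputs. There are $2^{h(W_0)+\sum_ih(S_i)}$ inputs, so the expected fraction of good ones is at least $1/K$. ∎

Fix such choices. Since $h(W_i)-I(W_{i-1};S_iW_i)\le I(S_i;W_i)+h(W_i|W_{i-1}S_i)$, all $s$ and $w$ satisfy
$$\Pr_x[f_i(x,s)=w]\le2^{-I(W_{i-1};S_iW_i)}\le K/|W_i|.\tag{2}$$
The next lemma says that two random seeds give nearly independent outputs. Define
$$\nu_i(s,w,s',w')=|W_i|^2\,\Pr_x[f_i(x,s)=w,\ f_i(x,s')=w'],$$
and let $\mu_i(s,s')$ be its maximum over $w$ and $w'$.

**Lemma 4.3.** *For $1\le j\le2^m$ we have $\mathbb E_{s,s'}\,\mu_i(s,s')^j\lesssim1$.*

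*Proof.* Drop the index $i$, and write $X=W_{i-1}$. Fix $s'$, $w'$ and $\tau>0$. Put
$$\mathcal S=\{x:f(x,s')=w'\},\qquad\mathcal T=\{(s,w):\nu(s,w,s',w')>\tau\},$$
and let $u$ be the density of $\mathcal T$ in $S\times W$. By (2), $p(\mathcal S)\le K/|W|$. Since $I(S;W)\le e(h)$, we have $p(\mathcal T)\le Ku$.

Each triple $(x,s,f(x,s))$ has $p$-probability $2^{-h(XSW)}\ge1/(K|X||S|)$. Each pair $(s,w)\in\mathcal T$ lies in at least $\tau|X|/|W|^2$ such triples with $x\in\mathcal S$. Thus $p(\mathcal S\times\mathcal T)\ge\tau u/(K|W|)$, and Lemma 4.1 gives
$$\Big(\frac{\tau u}{K|W|}\Big)^{1+1/t}\le\frac{K^3u}{|W|}.$$
It follows that $u\le|W|\,K^{4t+1}\tau^{-t-1}$.

The defect contains $h(W)/t$, so $|W|\le K^t$. A union bound over $w$ and $w'$ now gives
$$\Pr_{s,s'}[\mu(s,s')>\tau]\le|W|^3K^{4t+1}\tau^{-t-1}\le(K^7/\tau)^{t+1}.$$
Since $j\le t/2$, integrating this tail bound yields $\mathbb E\,\mu^j\le2K^{7j}$. ∎

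### 4.2 A Spectral Decomposition

Give $L^2(W_i)$ the inner product of the uniform measure. Define $T_{i,s}:L^2(W_i)\to L^2(W_{i-1})$ by $(T_{i,s}u)(x)=u(f_i(x,s))$, with value 0 where $f_i$ is undefined. By (2), $\|T_{i,s}\|^2\le K$.

From now on, $z=(s_{m+1},\dots,s_k,w_k)$ ranges over the full product $S_{m+1}\times\dots\times S_k\times W_k$. Put
$$R_z=T_{m+1,s_{m+1}}\cdots T_{k,s_k}(d\cdot\mathbf 1_{w_k})\in L^2(W_m).$$
Thus $R_z(w)=d$ if the seeds in $z$ lead from $w$ to $w_k$, and $R_z(w)=0$ otherwise. Also $\|R_z\|^2\lesssim d$.

**Lemma 4.4.** *There is a decomposition $R_z=R'_z+R''_z$ such that*
$$\mathbb E_z\|R'_z\|^2\lesssim d^{1/2},\qquad\mathbb E_{z,z'}\langle R''_z,R''_{z'}\rangle^r\lesssim d^{-1}.$$

*Proof.* Define $\Phi_i(\Gamma)=\mathbb E_s\,T_{i,s}\Gamma T_{i,s}^*$. This map preserves the positive semidefinite order, and $\operatorname{tr}\Phi_i(\Gamma)\le K\operatorname{tr}\Gamma$ for positive semidefinite $\Gamma$. The operator $T_{i,s}^*T_{i,s'}$ has kernel $\nu_i(s,\cdot,s',\cdot)$, so Lemma 4.3 gives
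$$\operatorname{tr}\big(\Phi_i(\mathrm{Id})^2\big)=\mathbb E_{s,s'}\|T_{i,s}^*T_{i,s'}\|_{\mathrm{HS}}^2\le\mathbb E\,\mu_i^2\lesssim1.$$
Put $\Gamma_k=\mathrm{Id}$ and $\Gamma_{i-1}=\Phi_i(\Gamma_i)$. Then $\Gamma_m$ is the operator $u\mapsto\mathbb E_z\langle u,R_z\rangle R_z$.

For positive semidefinite $\Gamma$ and $\lambda>0$, let
$$\operatorname{ex}(\Gamma,\lambda)=\operatorname{tr}(\Gamma-\lambda\,\mathrm{Id})_+=\max_{0\le\Pi\le\mathrm{Id}}\operatorname{tr}\Pi(\Gamma-\lambda\,\mathrm{Id}).$$
This is the total amount by which the eigenvalues exceed $\lambda$. It is monotone in $\Gamma$, and it is at most $\operatorname{tr}(\Gamma^2)/\lambda$. Adding a positive semidefinite operator to $\Gamma$ increases it by at most the trace of that operator.

Apply $\Phi_i$ to the inequality $\Gamma_i\le(\Gamma_i-\lambda\,\mathrm{Id})_++\lambda\,\mathrm{Id}$. The properties just listed give
$$\operatorname{ex}(\Gamma_{i-1},\lambda')\lesssim\operatorname{ex}(\Gamma_i,\lambda)+\lambda^2/\lambda'\qquad(\lambda,\lambda'>0).\tag{3}$$
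Since $\operatorname{ex}(\Gamma_k,1)=0$, we obtain $\operatorname{ex}(\Gamma_{k-1},d^{-1/2})\lesssim d^{1/2}$. Now use (3) with $\lambda'=\lambda^2$ for the remaining $k-1-m=m+2$ steps. Each step squares the threshold, so
$$\operatorname{ex}(\Gamma_m,d^{-r})\lesssim d^{1/2}.$$

Let $\Pi$ project onto the eigenspaces of $\Gamma_m$ with eigenvalue greater than $2d^{-r}$. Put $R'_z=\Pi R_z$ and $R''_z=R_z-R'_z$. Then
$$\mathbb E_z\|R'_z\|^2=\operatorname{tr}\Pi\Gamma_m\le2\operatorname{ex}(\Gamma_m,d^{-r})\lesssim d^{1/2}.$$
The operator $\Gamma''=(\mathrm{Id}-\Pi)\Gamma_m$ has norm at most $2d^{-r}$ and trace $\lesssim d$. Also $\|R''_z\|^2\le\|R_z\|^2\lesssim d$. Hence
$$\mathbb E\langle R''_z,R''_{z'}\rangle^r\lesssim d^{r-2}\,\mathbb E\langle R''_z,R''_{z'}\rangle^2=d^{r-2}\operatorname{tr}(\Gamma''^2)\lesssim d^{-1}.\qquad∎$$

### 4.3 Counting the Join

Let $J$ be the join of the $n$ projections of $P$ on $n-1$ designated variables.

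**Lemma 4.5.** *For an integer $C$ depending only on $n$,*
$$\log|J|\ge h(W_0)+\sum_{i=1}^kh(S_i)+\tfrac12h(W_k)-C\,(e(h)+1).$$

*Proof.* Write $x=(x_0,\dots,x_m)=(w_0,s_1,\dots,s_m)$. Let $f(x)\in W_m$ be the $m$-th point of its trajectory. Put $\Lambda(x,z)=R_z(f(x))$, with value 0 if $f(x)$ is undefined. Define $\Lambda'$ and $\Lambda''$ in the same way from $R'$ and $R''$.

Let $c(x,z)=1$ if $\zeta(z)$ is defined and $(x,\zeta(z))\in J$, and let $c(x,z)=0$ otherwise. Then $c=c_*c_0\cdots c_m$ with $\{0,1\}$-valued factors, where $c_*$ does not depend on $z$ and $c_j$ does not depend on $x_j$. Every good input contributes to $\mathbb E[c\Lambda]$, so Lemma 4.2 gives
$$\mathbb E[c\Lambda]\ge1/K.\tag{4}$$

*The controlled part.* By (2) and Lemma 4.4, $\mathbb E\,\Lambda'^2\le K^m\,\mathbb E_z\|R'_z\|^2\lesssim d^{1/2}$. Cauchy–Schwarz gives
$$|\mathbb E[c\Lambda']|\lesssim(\mathbb Ec)^{1/2}d^{1/4}.\tag{5}$$

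*The uniform part.* Let $x^0,x^1$ be independent copies of $x$. For $\omega\in\{0,1\}^{m+1}$, put $x^\omega=(x_0^{\omega_0},\dots,x_m^{\omega_m})$. For fixed $z$ and any real function $u$, applying Cauchy–Schwarz once in each coordinate gives the standard estimate of [2]:
$$|\mathbb E_x\,u\,c_0\cdots c_m|^r\le\mathbb E_{x^0,x^1}\prod_\omega u(x^\omega).$$
Take $u=c_*\Lambda''(\cdot,z)$ and average over $z$. Since $c_*$ does not depend on $z$, Jensen's inequality yields
$$|\mathbb E[c\Lambda'']|^r\le\mathbb E_{x^0,x^1}\Big|\mathbb E_z\prod_\omega\Lambda''(x^\omega,z)\Big|.\tag{6}$$

Fix the seed pairs $(s_i^0,s_i^1)$ for $1\le i\le m$. The $r$ trajectories form two binary trees, whose roots $w_0^0,w_0^1$ are independent and uniform. At step $i$, each of the $2^i$ current values $w$ is replaced by the pair $(f_i(w,s_i^0),f_i(w,s_i^1))$. Discard the outcomes in which some value is undefined.

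By the definition of $\mu_i$, step $i$ multiplies the maximum of the joint density, relative to the uniform measure, by at most $\mu_i(s_i^0,s_i^1)^{2^i}$. The seed pairs are independent. So Lemma 4.3 shows that, after averaging over them, the tuple $(f(x^\omega))_\omega$ has density $\lesssim1$ on $W_m^r$. With $v$ uniform on $W_m^r$, inequality (6) becomes
$$|\mathbb E[c\Lambda'']|^r\lesssim\mathbb E_v\Big|\mathbb E_z\prod_\omega R''_z(v_\omega)\Big|\le\Big(\mathbb E_{z,z'}\langle R''_z,R''_{z'}\rangle^r\Big)^{1/2}\lesssim d^{-1/2}.\tag{7}$$

*Conclusion.* Combining (4), (5) and (7) gives
$$1\lesssim(\mathbb Ec)^{1/2}d^{1/4}+d^{-1/(2r)}.$$
If the first summand is the larger one, then $\mathbb Ec\gtrsim d^{-1/2}$. Otherwise $d\lesssim1$. In that case (4) and $\Lambda\le d$ give $\mathbb Ec\ge1/(Kd)\gtrsim d^{-1/2}$ as well.

The map $(x,z)\mapsto(x,\zeta(z))$ sends the support of $c$ into $J$, and its fibers have size at most $2^{h(\bar Z|Z)}\le K$. Therefore $|J|\gtrsim|W_0||S_1|\cdots|S_k|\,d^{1/2}$. ∎

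*Proof of Theorem 3.4(i).* First let $p$ be rational, and apply Lemma 4.5 to the relation $P_N$ of Fact 2.1. A tuple in the resulting join is a sequence of $N$ rows whose empirical distribution has the same $(n-1)$-wise marginals as $p$. There are polynomially many empirical distributions, and one of entropy $H$ accounts for at most $2^{NH}$ sequences. Hence
$$N\cdot\mathrm{ME}(p)+O(\log N)\ge\log|J|\ge N\cdot L(h)-O(\log N).$$
Divide by $N$ and let $N\to\infty$. For arbitrary $p$, take rational approximations on the same alphabets and pass to a convergent subsequence of their maximizers. ∎

## 5 A Distribution with Positive Gain

We build one hash step from a covering code, and then chain $k$ such steps.

**Lemma 5.1.** *For every $t\ge1$ there is $\gamma_t\in(0,1)$ with the following property. For all large $\kappa$, there are an integer $N$ with $\kappa\le N\le\kappa/\gamma_t$ and a rational distribution of $(X,S,W,A_1,\dots,A_t)$ such that:*

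1. *$X$ and $S$ are independent and uniform on $\{0,1\}^N$;*
2. *$W$ is a function of $(X,S)$, is uniform on $\{0,1\}^\kappa$, and is independent of $S$;*
3. *$\mathrm{TC}(A_1,\dots,A_t)$ and all $I(X;SW|A_j)$ are $O_t(\log\kappa)$.*

*Proof.* Put $\alpha=1/(2t)$. On signs $x,x',a_1,\dots,a_t\in\{\pm1\}$, define
$$\pi(x,x',a)=2^{-t-2}\Big(1+\alpha(x+x')\sum_ja_j+\alpha^2xx'\Big).$$
This is a strictly positive probability distribution, and under it the $a_j$ are independent. The marginal of $(x,x',a_j)$ is $(1+\alpha xa_j)(1+\alpha x'a_j)/8$, so $x$ and $x'$ are independent given $a_j$. The sign $x$ is uniform, and $x'$ is obtained by flipping it with probability $\beta=(1-\alpha^2)/2$. We identify signs with elements of $\mathbb F_2$. Let $\gamma_t=1-H(\beta)$, where $H$ is the binary entropy function.

Let $B\subseteq\mathbb F_2^N$ be the Hamming ball of radius $\beta N$ about 0, so $|B|/2^N\ge2^{-\gamma_tN}/N^{O(1)}$. Take $N=\lfloor(\kappa-c\log\kappa)/\gamma_t\rfloor$, with $c=c(t)$ large enough that $2^\kappa|B|/2^N\ge N$.

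There is a subspace $\mathcal C$ of dimension $\kappa$ with $\mathcal C+B=\mathbb F_2^N$, by the usual greedy argument (cf. [9]). Adding a random generator to a subspace squares, in expectation, the fraction of points left uncovered. After $\kappa$ suitable generators, this fraction is at most $(1-|B|/2^N)^{2^\kappa}<2^{-N}$, so it is zero. Enlarge the subspace to dimension $\kappa$ if necessary.

Choose a representative in $B$ for each coset of $\mathcal C$. Take $X$ and $S$ as in item 1, and write $X+S=W+E$, with $W\in\mathcal C$ and $E$ a representative. The maps from $(X,S)$ to $(S,W,E)$ and to $(X,W,E)$ are bijections onto product sets, so each of these triples is independent and uniform. This gives item 2.

Put $X'=S+W=X+E$. Generate $A_1,\dots,A_t$ from $(X,X')$, coordinate by coordinate, using the conditional law given by $\pi$. Then $W$ is independent of $(X,X',A_1,\dots,A_t)$. Since $(S,W)$ and $(X',W)$ determine each other,
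$$I(X;SW|A_j)=I(X;X'|A_j).$$

The relative entropy of the law of $(X,X',A_1,\dots,A_t)$ from $\pi^{\otimes N}$ equals that of $E$ from $N$ independent bits of bias $\beta$. The vector $E$ is uniform on $2^{N-\kappa}$ points of $B$, each of which has probability at least $2^{-NH(\beta)}$ under these bits. So the relative entropy is at most $\kappa-\gamma_tN=O_t(\log\kappa)$.

Each quantity in item 3 is the least relative entropy of the relevant marginal from a law with the corresponding independence property. The law $\pi^{\otimes N}$ has all these properties, so item 3 follows. ∎

*Proof of Theorem 3.4(ii).* Choose $t_k,t_{k-1},\dots,t_1$, in this order, so that
$$t_i\ge2^{n-1}\qquad\text{and}\qquad t_i\ge\frac{8Ck}{\gamma_{t_{i+1}}\cdots\gamma_{t_k}}.$$
This is possible because $C$ does not depend on the $t_i$. Let $\kappa_k=\kappa$ be large, and let $\kappa_{i-1}$ be the length $N$ that Lemma 5.1 supplies for $t_i$ and $\kappa_i$. Then $\kappa_i/t_i\le\kappa/(8Ck)$.

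Take $W_0,S_1,\dots,S_k$ independent and uniform, of lengths $\kappa_0,\kappa_0,\kappa_1,\dots,\kappa_{k-1}$. Generate $W_i$ and the $A_{ij}$ from $(W_{i-1},S_i)$ as in the lemma, and put $Z=\bar Z$. The terms $h(W_i)/t_i$ of the defect sum to at most $\kappa/(8C)$. All its other terms are zero or $O(\log\kappa)$. Hence $g(h)\ge\kappa/2-\kappa/8-O(\log\kappa)$, which is positive for large $\kappa$. ∎

From now on, $P$ denotes a relation obtained from this distribution by Fact 2.1. It is totally uniform and has the functional dependencies in (ii). We can make $g(h_P)$ as large as we wish, and
$$L(h_P)-h_P(X_1\cdots X_n)\ge g(h_P).\tag{8}$$

## 6 From the Inequality to Query Containment

### 6.1 Two Preparatory Lemmas

**Lemma 6.1.** *Every linear expression $L'$ over $V$ with rational coefficients can be written as*
$$L'(h)=q\,h(V)-\frac1a\sum_{j=1}^\ell h(Y_j|Y'_j)$$
*with positive integers $q,a,\ell$ and sets $Y_j,Y_j'\subseteq V$. For every totally uniform $P$, there are lists $\mathbf z_j$ of $b_j\ge1$ Boolean functions on $P$ such that $Y'_j$ and $\mathbf z_j$ determine $Y_j$, and*
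$$\frac1a\sum_jb_j\le q\log|P|-L'(h_P)+\ell.$$

*Proof.* Write $L'$ as a sum of terms $\pm h(Y)/a$. Replace each positive term by $(h(V)-h(V|Y))/a$. Then add copies of $(h(V)-h(V|\emptyset))/a$ until the first summands give a positive integer multiple of $h(V)$.

For each value of $Y'_j$, number the compatible values of $Y_j$ in binary, using $b_j=\lfloor h_P(Y_j|Y'_j)\rfloor+1$ digits. These digits form $\mathbf z_j$. ∎

**Lemma 6.2.** *If $Q$ is cyclic, its variables can be partitioned into blocks $B_0,B_1,\dots,B_n$, with $n\ge3$, such that:*

1. *$B_1,\dots,B_n$ are nonempty, connected, and pairwise adjacent in the Gaifman graph;*
2. *no atom meets all of $B_1,\dots,B_n$.*

*Every tree decomposition of a query containing $Q$ has a bag that meets all of $B_1,\dots,B_n$.*

*Proof.* If some clique lies in no atom, it has at least three vertices, and we take these as singleton blocks. Otherwise there is a chordless cycle $v_1,\dots,v_j$ with $j\ge4$. In that case take $\{v_1\}$, $\{v_2\}$ and $\{v_3,\dots,v_j\}$. An atom meeting all three would create a chord. In both cases $B_0$ holds the remaining variables.

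For each $i\ge1$, the bags meeting $B_i$ form a subtree. These subtrees intersect pairwise, so they have a common node by the Helly property. ∎

### 6.2 Proof of Theorem 3.1

An acyclic extension of an acyclic query is acyclic, so one direction is the theorem of [1]. Suppose that $Q$ is cyclic, with blocks as in Lemma 6.2. Apply Theorem 3.4 for this $n$, and apply Lemma 6.1 to $L$. Choose $P$ with $g(h_P)\ge\ell+2$.

**The table.** Extend $P$ by the following columns, each a function of the row:

- the variables of $Q$, where those in $B_i$ are copies of $X_i$ for $i\ge1$, and those in $B_0$ are constant;
- the Boolean functions in the lists $\mathbf z_j$;
- one column for every partition of the rows, including a column $U$ that distinguishes all rows.

Let $V'$ be the set of all columns. A *rule* $\pi$ is a functional dependency $\mathbf v\to v'$ that holds in the table and has at most two premises. For an arbitrary entropic function $h$ on $V'$, let $\rho(h)$ be the sum of $h(v'|\mathbf v)$ over all rules.

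Every pair of columns is equivalent to a single column. Hence every dependency of the table can be derived by adding one column at a time, using each rule at most once. Consequently,
$$h(Y|Y')\le\rho(h)\quad\text{whenever }Y'\text{ determines }Y\text{ in the table}.\tag{9}$$

**The queries.** Let $Q^+$ be $Q$ together with an atom $\mathsf{Is}_v(v)$ for each of its variables $v$. Here and below, all added relation symbols are new. The query $Q_0$ has variable set $V'$ and consists of:

- the atoms of $Q^+$;
- an atom $\mathsf{Bit}(v)$ for each column $v$ in the lists $\mathbf z_j$;
- atoms $\mathsf R_\pi(U,\mathbf v)$ and $\mathsf R'_\pi(\mathbf v,v')$ for each rule $\pi$.

Let $Q_1$ be the conjunction of $q+1$ variable-disjoint copies of $Q_0$.

Let $Q_2=Q^+\wedge Q^{\mathrm{ac}}$, where $Q^{\mathrm{ac}}$ is defined on new variables as follows. It has $b=\lceil\sum_jb_j/a\rceil$ isolated $\mathsf{Bit}$ atoms and a root variable $u$. For each rule $\pi$, it also has $C_2$ copies of
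$$\mathsf R_\pi(u,\mathbf y)\wedge\mathsf R'_\pi(\mathbf y,y'),$$
each with its own variables $\mathbf y,y'$. The integer $C_2$ is fixed below. The query $Q^{\mathrm{ac}}$ is acyclic, and its atoms have arity at most three.

**Containment holds.** Let $D$ be a database with $\hom(Q_0,D)\ne\emptyset$, and let $h$ be the entropy function of a uniform element of this set.

Condition on a value of $B_0$, and apply Theorem 3.4(i) with the tuple $B_i$ in place of $X_i$. Every atom of $Q^+$ misses one of $B_1,\dots,B_n$. So the maximizing distribution, together with the fixed value of $B_0$, is supported on $\hom(Q^+,D)$.

Now average over the values of $B_0$. By (9), substituting the blocks and conditioning on $B_0$ change each joint entropy by at most $2\rho(h)$. Hence, for an integer $C_1$ depending only on $L$,
$$\log|\hom(Q^+,D)|\ge L(h)-C_1\rho(h).$$

Put $\beta=\log|\mathsf{Bit}^D|$. By (9),
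$$h(Y_j|Y'_j)\le b_j\beta+\rho(h),\qquad h(V),\,h(U)\ge h(V')-\rho(h).$$
Fact 2.2, applied to the part of $Q^{\mathrm{ac}}$ without the $\mathsf{Bit}$ atoms, gives
$$\log|\hom(Q^{\mathrm{ac}},D)|\ge h(U)+C_2\rho(h)+b\beta.$$
Set $C_2=C_1+q+\ell+1$. Adding the two lower bounds and using Lemma 6.1, we obtain
$$\log|\hom(Q_2,D)|\ge(q+1)\,h(V')=\log|\hom(Q_1,D)|.$$
Thus $Q_1\preceq Q_2$.

**The criterion fails.** Assign independent uniform rows of the table to the copies of $Q_0$, and let $h^*$ be the resulting entropy function. Then $h^*(\mathrm{vars}(Q_1))=(q+1)\log|P|$. Fix any tree decomposition $T$ of $Q_2$ and any homomorphism $\varphi:Q_2\to Q_1$. We bound the entropy of the glued distribution of Fact 2.2.

The atoms $\mathsf{Is}_v$ force $\varphi$ to send each variable of $Q$ to a copy of itself. The connected set $B_1\cup\dots\cup B_n$ goes into a single copy of $Q_0$. Every atom lies in a bag, so the variables within each $B_i$ are almost surely equal for $i\ge1$, and those in $B_0$ are constant. By Lemma 6.2, some bag meets all of $B_1,\dots,B_n$. The variables of $Q$ therefore have joint entropy $h_P(X_1\cdots X_n)$.

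In $Q^{\mathrm{ac}}$, the root $u$ has entropy $\log|P|$. It determines every $\mathbf y$, which in turn determines its $y'$. Each $\mathsf{Bit}$ variable has entropy at most 1. By Lemma 6.1 and (8),
$$\begin{aligned}E_{T,\varphi}(h^*)&\le h_P(X_1\cdots X_n)+\log|P|+b\\&\le(q+1)\log|P|-g(h_P)+\ell+1\\&<(q+1)\log|P|.\end{aligned}$$
So (1) fails. ∎

*Proof of Corollary 3.2.* Let $Q$ be a triangle of binary atoms. In both queries, replace every ternary atom by three binary atoms, one for each pair of positions, with a new symbol for each original symbol and pair. The Gaifman graph of $Q_2$ is unchanged, so it is chordal with cliques of size at most three.

The proof of containment uses the same tree decomposition as before. In the proof of failure, each new triangle is mapped to the intended triple in one copy of $Q_0$, and it lies in a bag of every tree decomposition. Both arguments therefore still apply. ∎

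## 7 An Unbounded Gap for Books

We construct a graph $G$ in which the entropy bound permits $N$ bits to be spread over vertices of constant entropy. We then show that databases cannot imitate this. Theorem 3.4 lets us shorten any long list of bits by a constant factor, and we apply it repeatedly.

Take $n=3$, so that $m=1$ and $k=5$. This time apply Lemma 6.1 to the gain $g$. Fix $P$ with $g(h_P)\ge\ell+q+1$, and put
$$b=\lfloor\log|P|\rfloor,\qquad\theta=\frac{\sum_jb_j}{aqb}.$$
Lemma 6.1 gives $\theta<1$. These data stay fixed throughout the section.

### 7.1 The Graph

Let $\Sigma\supseteq\{0,1\}$ be an alphabet of size $|P|$, and let $N$ be a positive integer. Take four *columns* for every function $\{0,1\}^N\to\Sigma$. Any function with at most $|P|$ values is represented by columns, after renaming its values.

A *rule* now consists of $j\in\{1,2,3\}$ distinct columns, its premises, and a further column, its conclusion, whose function is determined by theirs.

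The graph $G=G_N$ has a clique of at least seven vertices for each column. For each rule it also has six *gates*. A gate consists of one vertex from the clique of the conclusion and $6/j$ vertices from the clique of each premise, and we join all seven pairwise. The column cliques are taken large enough for all gates to be vertex-disjoint.

**Lemma 7.1.** *For every $M\ge1$, $\mathrm{EB}(F_M,G_N)\le6\log|P|/N$.*

*Proof.* Each vertex lies in at most one gate, and every edge between different columns lies in a gate. Hence every 7-clique is a gate or lies within one column.

Choose a uniform point of $\{0,1\}^N$, and give every vertex the value of its column at this point. The total entropy is $N$. In every 7-clique, each vertex is determined by the other six: either it has a twin from the same column in the clique, or it is the conclusion of a gate. Thus, for every $\varphi:F_M\to G$, the quantity $E_{T,\varphi}$ equals the entropy of the image of the spine. This is at most $6\log|P|$. ∎

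### 7.2 Shortening Lists of Bits

Fix a database $D$ with $\hom(G,D)\ne\emptyset$. Let $\Delta\ge1$ be the largest number of extensions of a homomorphism $K_6\to D$ to a homomorphism $K_7\to D$. Put
$$\sigma=\log|\hom(K_7,D)|,\qquad\delta=|V(G)|\log\Delta.$$
Counting extensions of the spine gives
$$\log|\hom(F_M,D)|\ge\max(\sigma,\ M\log\Delta).\tag{10}$$

Let $h$ be the entropy function of any distribution on $\hom(G,D)$. The entropy of a set of columns means the entropy of all the vertices in their cliques. A vertex adjacent to a known 6-clique has at most $\Delta$ possible images. This has three consequences.

**(a)** Every column has entropy at most $\sigma+\delta$.

**(b)** The conclusion of a rule has entropy at most $\delta$ given its premises. Indeed, the six gates reveal six vertices of its clique, and these reveal the rest. This bound holds for every distribution on homomorphisms from the subgraph induced by the columns of the rule.

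**(c)** If a nonempty set $Y'$ of columns determines a set $Y$ as functions on $\{0,1\}^N$, then $h(Y|Y')\le\delta$. Indeed, rules extract the bits of the columns in $Y'$, compute any Boolean function of them by a circuit of fan-in two, and assemble a column from its bits one at a time. Each vertex of $G$ is revealed at most once in this process.

**Lemma 7.2.** *For every nonempty list $\mathbf u$ of at most $b$ Boolean columns, there are lists $\mathbf u_1,\dots,\mathbf u_\ell$ of $b_1,\dots,b_\ell$ Boolean columns, all determined by $\mathbf u$, such that every distribution on $\hom(G,D)$ satisfies*
$$h(\mathbf u)\le\frac1{aq}\sum_jh(\mathbf u_j)+(\ell+3)\delta.$$

*Proof.* Inject the possible values of $\mathbf u$ into the rows of $P$. Composition gives a map $\psi:\{0,1\}^N\to P$. Represent each variable of $V\setminus\{Z\}$ by a column for its composition with $\psi$. Do the same for the tuple $S=(S_2,\dots,S_5)$, choosing the columns $W_0,S_1,S,W_5$ distinct. Represent $Z$ by the pair of columns $(S,W_5)$. This defines an entropic function $h_\psi$ on $V$.

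The columns $W_0,S_1,S$ and $W_5$ form a rule with conclusion $W_5$. Every edge among them lies within two of the three groups $W_0$, $S_1$, $Z$. So a distribution with the same pairwise marginals on these groups is supported on homomorphisms from the induced subgraph. By (b) and then (c),
$$\mathrm{ME}\le h(W_0)+h(S_1)+h(S)+\delta\le h(W_0)+\sum_{i=1}^5h(S_i)+2\delta.$$
Comparing this with Theorem 3.4(i) gives $g(h_\psi)\le2\delta$.

Let $\mathbf u_j$ be columns for the functions $\mathbf z_j\circ\psi$. By (c),
$$h_\psi(V)\ge h(\mathbf u)-\delta,\qquad h_\psi(Y_j|Y'_j)\le h(\mathbf u_j)+\delta.$$
Substitute these bounds into the expression for $g$ from Lemma 6.1, and divide by $q$. ∎

**Lemma 7.3.** *For every $\varepsilon>0$ there are constants $\beta,c$, independent of $N$, $D$ and the distribution, such that every list $\mathbf u$ of $s$ Boolean columns satisfies*
$$h(\mathbf u)\le(\varepsilon s+\beta)\,\sigma+c\,(s+1)\,\delta.$$

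*Proof.* By (a), the statement holds for $\varepsilon=1$. Since $\theta<1$, it suffices to pass from $\varepsilon$ to $\theta\varepsilon$.

Cut $\mathbf u$ into $\nu=\lceil s/b\rceil$ lists $\mathbf u^1,\dots,\mathbf u^\nu$ of length at most $b$. Let $\mathbf u_j^i$ be the lists that Lemma 7.2 associates with $\mathbf u^i$. Let $H_i$ consist of all the columns in $\mathbf u^{i'}$ and $\mathbf u_j^{i'}$ for $i'\le i$, with $H_0=\emptyset$.

Conditional distributions are still supported on $\hom(G,D)$. So (c) and Lemma 7.2 give
$$\begin{aligned}h(H_i|H_{i-1})&\le h(\mathbf u^i|H_{i-1})+\delta\\&\le\frac1{aq}\sum_jh(\mathbf u_j^i\,|\,\mathbf u_j^1\cdots\mathbf u_j^{i-1})+(\ell+4)\delta.\end{aligned}$$
Summing over $i$, we get
$$h(\mathbf u)\le\frac1{aq}\sum_jh(\mathbf u_j^1\cdots\mathbf u_j^\nu)+(\ell+4)\nu\delta.$$
The $j$-th list on the right has length $\nu b_j$. Apply the statement for $\varepsilon$ to each of these lists. The resulting coefficient of $\sigma$ is
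$$\theta\varepsilon\nu b+\frac{\ell\beta}{aq}\le\theta\varepsilon s+\theta\varepsilon b+\frac{\ell\beta}{aq},$$
and the coefficient of $\delta$ is at most a constant times $s+1$. ∎

### 7.3 Proof of Theorem 3.3

Choose $\varepsilon>0$ with $18\varepsilon\gamma\log|P|<1$, and take $\beta,c$ from Lemma 7.3. Choose $N\ge\max(1,\beta/\varepsilon)$. Then choose $M$ so large that
$$\big(c(N+1)+1\big)\,|V(G_N)|\le\varepsilon NM.$$

Let $D$ be any database with $\hom(G_N,D)\neq\emptyset$, and take the uniform distribution on this set. The $N$ coordinate functions determine all columns. By (c), Lemma 7.3 and (10),
$$\begin{aligned}\log|\hom(G_N,D)|&\le2\varepsilon N\sigma+\big(c(N+1)+1\big)\delta\\&\le3\varepsilon N\log|\hom(F_M,D)|.\end{aligned}$$
Together with Lemma 7.1, this gives
$$\mathrm{HDE}(F_M,G_N)\ge\frac1{3\varepsilon N}>\gamma\cdot\frac{6\log|P|}N\ge\gamma\cdot\mathrm{EB}(F_M,G_N).\qquad∎$$

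## 8 Conclusion and Discussion

The entropy criterion is exact on all acyclic extensions of a query precisely when the query itself is acyclic. On chordal graphs, the entropy bound does not approximate the domination exponent within any constant factor. The reason is that joins obey linear entropy laws which general distributions do not. We close with three remarks.

**The role of the extension.** Theorem 3.1 does not say that the criterion fails for every cyclic containing query taken alone. It is exact for a triangle, which has a simple junction tree [1]. The acyclic part is what enforces the defect terms. A classification of the individual containing queries for which the criterion is exact remains open.

**Smaller examples.** We have not optimized the construction, and the counterexamples are very large. Corollary 3.2 gives a strict gap at treewidth two, while Theorem 3.3 uses treewidth six. We do not know whether the gap is unbounded at treewidth two.

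**Auxiliary variables.** Our inequality restricts the interactions among the designated variables and leaves the auxiliary ones free. We do not know whether there is a linear inequality that fails in general but holds whenever *all* its variables are jointly uniform on a join of binary relations.
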